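# The Exact Convergence Factor of SASMIN (Flexible GCR) with Inexact Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solver SASMIN of Sadkane and Sidje minimizes the residual over a subspace which it enlarges by the preconditioned residual. Its convergence theorem gives Elman's factor when the preconditioner $M$ is applied exactly. We let each application of $M^{-1}$ commit an arbitrary error which, after multiplication by $A$, is at most $\varepsilon$ times the current residual in norm. Suppose that the field of values of $AM^{-1}$ lies in a compact convex set $K$ and that $\varepsilon<\operatorname{dist}(0,K)$. We prove that the worst relative residual after $k$ steps without restart lies between $\rho^k$ and $512\rho^k$. The factor $\rho=\rho(K,\varepsilon)<1$ is given by a convex extremal problem in the Hardy space $H^2$. Suppose, more specifically, that the symmetric part of $AM^{-1}$ is at least $\mu>0$ and that $\|AM^{-1}\|\le L$. Then $1-\rho\sim\frac{4}{3\sqrt3}\frac{\mu-\varepsilon}{L}$ as $\mu/L\to0$, uniformly in $0\le\varepsilon<\mu$, whereas Elman's argument gives only the order $(\mu-\varepsilon)^2/L^2$.

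**Key words.** Minimal residual methods, GCR, variable preconditioning, Elman's bound, field of values, Hardy spaces.

## 1 Introduction

We are concerned with the iterative solution of

$$Ax=f \tag{1}$$

for a nonsingular, real or complex matrix $A$. Given a preconditioner $M$, we write $B=AM^{-1}$. The algorithm SASMIN of Sadkane and Sidje [18] minimizes the residual over a subspace and then appends $M^{-1}r_i$ to it, $r_i$ being the current residual. Theorem 3.1 of [18] assumes that the smallest eigenvalue $\mu$ of the symmetric part of $B$ is positive, that the first basis vector is a multiple of $M^{-1}f$, and that there is no restart. With $L=\|B\|$, its conclusion is Elman's estimate [6]

$$\|r_k\|\le(1-\mu^2/L^2)^{k/2}\|f\|. \tag{2}$$

Under these hypotheses SASMIN is equivalent to GMRES, and the best convergence factor is known. Let the field of values $W(B)$ lie in a compact convex set $K$ with $0\notin K$. Let $\psi$ map the unit disc conformally onto the exterior of $K$ with $\psi(0)=\infty$, and put $\gamma(K)=|\psi^{-1}(0)|$. For a point, $\gamma(K)=0$. Following Beckermann, Goreinov and Tyrtyshnikov [4], Beckermann [2] (see also [3]) proved

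$$\frac{\|r_k\|}{\|r_0\|}\le\frac{2}{|F_k(0)|}\le\frac{2\gamma(K)^k}{1-\gamma(K)^{k+1}}, \tag{3}$$

where $F_k$ is the Faber polynomial of $K$. Normal matrices show that $\gamma(K)$ cannot be lowered, so the recent proofs of Crouzeix's conjecture [11, 14] affect only the constant.

SASMIN, however, was motivated by iterative refinement, where the correction is computed with low accuracy. If the vector $\hat v_{i+1}$ actually appended satisfies only

$$\|A\hat v_{i+1}-Br_i\|\le\varepsilon\|r_i\|, \tag{4}$$

the method becomes flexible GCR [1, 19]. Its residual is no longer a polynomial in $B$ applied to $r_0$, and the proof of (3) does not apply. As far as we know, the bounds available for a fixed $\varepsilon$ and all $k$ come from Elman's one-step argument, as in [1]. They call for a number of steps per digit of order $L^2/(\mu-\varepsilon)^2$. For the symmetric positive definite case, see [8, 12, 15].

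The closest recent work is that of Güttel and Nyman [10] on FGMRES, which preconditions the Arnoldi vector instead of the residual. For an inner tolerance $\eta$ they obtain the factor $(1-\mu^2/L^2)^{1/2}+4\eta$, with some refinements, and they ask for a multistep bound in the spirit of (3). The two algorithms differ once errors are present [9], and our results concern SASMIN only.

We determine the convergence factor of SASMIN under (4), for every $K$ and every $\varepsilon<\operatorname{dist}(0,K)$. Theorem 3.1 below gives the worst residual at every step up to an absolute constant. It allows any initial subspace and any additional basis vectors, so it also applies within each restart cycle. For $\varepsilon=0$ the factor is $\gamma(K)$, and (3) already has a better constant than ours; the new content is the range $\varepsilon>0$. In that range the factor is strictly larger than the value of $\gamma$ for the $\varepsilon$-neighbourhood of $K$, unless $K$ is a disc or a point (Proposition 4.1). For the data $\mu,L$ of (2), Theorem 4.1 gives

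$$\|r_k\|\le2\Big(1-\frac{\mu-\varepsilon}{2(L+\varepsilon)}\Big)^k\|r_0\|\qquad(0\le\varepsilon<\mu),$$

together with the leading term of the exact factor as $\mu/L\to0$.

Two ideas are borrowed from optimization. Drori and Taylor [5] analyse a subspace search through its orthogonality relations alone. Multipliers on the unit circle are a standard way of handling relative errors in methods with fixed coefficients [7, 13].

In what follows $\langle x,y\rangle=y^*x$, vector and matrix norms are Euclidean, and $W(B)=\{\langle Bx,x\rangle:x\in\mathbf C^n,\ \|x\|=1\}$. The set $K$ is compact and convex, $\mu=\operatorname{dist}(0,K)>0$, and $z_0\in K$ satisfies $|z_0|=\mu$. We denote by $\mathbb D$ the unit disc and by $\sigma$ the normalized arc length on the unit circle $\mathbb T$. For $t\in\mathbb D$ we put

$$P_t(\zeta)=\frac{1-|t|^2}{|\zeta-t|^2},\qquad\|u\|_t^2=\int_{\mathbb T}|u|^2P_t\,d\sigma .$$

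Finally $H^p$ is the Hardy space of $\mathbb D$, and $H_0^2=\zeta H^2$. We recall that $\int uP_t\,d\sigma=u(t)$ for $u\in H^1$.

## 2 Algorithm SASMIN with inexact preconditioning

> Choose a subspace $\mathcal V_0$, possibly $\{0\}$
> **for** $i=0,1,\dots$
> &emsp;find $x_i\in\mathcal V_i$ minimizing $\|f-Ax_i\|$ and set $r_i=f-Ax_i$
> &emsp;compute any $\hat v_{i+1}$ satisfying (4)
> &emsp;choose any subspace $\mathcal V_{i+1}$ containing $\mathcal V_i$ and $\hat v_{i+1}$
> **endfor**

All operations other than the computation of $\hat v_{i+1}$ are exact. We call an execution with $W(B)\subset K$ a *run*. A run is *plain* if $\mathcal V_0=\{0\}$ and only $\hat v_{i+1}$ is appended at each step. The theorem of [18] concerns plain runs with $\varepsilon=0$. Our object is

$$\omega_k(K,\varepsilon)=\sup\ \|r_k\|/\|r_0\|,$$

the supremum being taken over all runs with $r_0\ne0$, in all dimensions.

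Condition (4) holds if $\hat v_{i+1}=M_i^{-1}r_i$ with $\|AM_i^{-1}-B\|\le\varepsilon$. It also holds, with $\varepsilon=\eta\|B\|$, for an inner solver stopped when $\|r_i-M\hat v_{i+1}\|\le\eta\|r_i\|$. In [18] the method is restarted with the basis $[x_i,\hat v_{i+1}]$. Since $x_i$ also minimizes the residual over its own span, each cycle is a run with $\mathcal V_0=\operatorname{span}(x_i)$.

We write $w_i=A\hat v_{i+1}=Br_i+e_i$, so that $\|e_i\|\le\varepsilon\|r_i\|$.

**Lemma 2.1** *In every run,*

$$\langle w_i,r_j\rangle=0\quad\text{and}\quad\langle r_i,r_j\rangle=\|r_j\|^2\qquad(i<j). \tag{5}$$

*If $\varepsilon<\mu$, then*

$$\|r_{i+1}\|^2\le\Big(1-\frac{(\mu-\varepsilon)^2}{(\|B\|+\varepsilon)^2}\Big)\|r_i\|^2, \tag{6}$$

*and $\omega_1(K,\varepsilon)<1$.*

**Proof.** The residual $r_j$ is orthogonal to $A\mathcal V_j$, which contains $w_i$ and $r_i-r_j$. This gives (5). For (6), minimize $\|r_i-\alpha w_i\|$ over $\alpha$, and use $|\langle w_i,r_i\rangle|\ge(\mu-\varepsilon)\|r_i\|^2$ and $\|w_i\|\le(\|B\|+\varepsilon)\|r_i\|$. The last assertion follows from $\|B\|\le2\max_K|z|$. □

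**Remark 2.1** The condition $\varepsilon<\mu$ is necessary. Otherwise $B=z_0I$ and $\hat v_{i+1}=0$ satisfy (4), and the plain run stagnates.

## 3 Convergence analysis

Throughout this section $0\le\varepsilon<\mu$.

### 3.1 The extremal problem and the lower bound

For $0<t<1$ let $\mathcal M_t=(1-t/\zeta)H^2$. This is the space of functions $h$ with $\zeta h\in H^2$ and $h(t)=0$. We define

$$\delta(t)=\inf_{h\in\mathcal M_t}\|\operatorname{dist}(h,K)\|_t . \tag{7}$$

Automorphisms of $\mathbb D$ preserve $H^2$ and transport harmonic measure. Hence, for distinct $p,q\in\mathbb D$,

$$(\zeta-p)h\in H^2,\quad h(q)=0\quad\Longrightarrow\quad\delta\Big(\Big|\frac{q-p}{1-\bar pq}\Big|\Big)\le\|\operatorname{dist}(h,K)\|_q . \tag{8}$$

**Lemma 3.1** *The infimum (7) is attained, $\delta$ is continuous, and $\delta(t)\le\mu t$.*

**Proof.** Write $h=(1-t/\zeta)u$. The functional in (7) is convex and continuous in $u\in H^2$, and it is at least $\sqrt{1-t^2}\,\|u\|_{H^2}-\max_K|z|$. So it has a minimizer. The choice $u=z_0$ gives $\delta(t)\le\mu t$. It follows that the minimizers stay bounded when $t$ stays in a compact subinterval of $(0,1)$. The functional is continuous in $t$ uniformly on bounded sets of $u$, so $\delta$ is continuous. □

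**Proposition 3.1** *Suppose that $\delta(t)\le\varepsilon$, and let $k\ge1$. There is a plain run of dimension $k+1$, with $\|B\|\le\max_K|z|$, such that $\|r_j\|=t^j$ for $0\le j\le k$. Its data may be taken real if $K$ is symmetric about the real axis.*

**Proof.** Let $h$ attain (7), and let $b(\zeta)$ be the point of $K$ nearest to $h(\zeta)$. In $L^2(P_t\,d\sigma)$ put $r_j=t^j\bar\zeta^{\,j}$ for $0\le j\le k$. Let $\Pi$ be the orthogonal projector onto their span $\mathcal X$. Define

$$Bx=\Pi(bx)\quad(x\in\mathcal X),\qquad w_i=\Pi(hr_i)\quad(0\le i<k).$$

For a unit vector $x$, the number $\langle Bx,x\rangle$ is an average of values of $b$, so $W(B)\subset K$. Also $\|B\|\le\max_K|z|$, and

$$\|w_i-Br_i\|\le t^i\|h-b\|_t\le\varepsilon\|r_i\|.$$

For $i\le j$ we have

$$\langle r_i,r_j\rangle=t^{2j},\qquad\langle w_i,r_j\rangle=t^{i+j}\int h\,\zeta^{j-i}P_t\,d\sigma .$$

If $j>i$ the integral vanishes, because $h\zeta^{j-i}\in H^2$ and $h(t)=0$. If $j=i$ it lies within $\varepsilon$ of $\int bP_t\,d\sigma\in K$, so it is nonzero.

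The vectors $w_0,\dots,w_{i-1}$ are therefore independent. By counting dimensions, they span the orthogonal complement of $\{r_i,\dots,r_k\}$ in $\mathcal X$. This complement contains $r_0-r_i$ and is orthogonal to $r_i$. Thus $r_0,\dots,r_k$ are the residuals of the plain run with $A=B$, $M=I$, $f=r_0$ and $\hat v_{i+1}=B^{-1}w_i$. After step $k$ the run is continued with exact preconditioning.

If $K$ is symmetric, then $\frac12\big(h(\zeta)+\overline{h(\bar\zeta)}\big)$ is again a minimizer, by convexity. For this choice all the numbers $\langle Br_i,r_j\rangle$ and $\langle w_i,r_j\rangle$ are real. The data are then real in the Gram–Schmidt basis of $r_0,\dots,r_k$. □

We can now define the convergence factor:

$$\rho=\rho(K,\varepsilon)=\max\{t\in(0,1):\ \delta(t)\le\varepsilon\}, \tag{9}$$

with $\rho=0$ if the set is empty. By Proposition 3.1 and Lemma 2.1 the set is bounded above by $\omega_1<1$. Since $\delta$ is continuous, the definition makes sense and $\rho<1$. If $\varepsilon>0$, Lemma 3.1 gives $\rho>0$ and $\delta(\rho)=\varepsilon$.

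The function $\rho(K,\varepsilon)$ is nondecreasing in $\varepsilon$. If its limit as $\varepsilon\downarrow0$ is positive, that limit is a zero of $\delta$. Hence

$$\lim_{\varepsilon\downarrow0}\rho(K,\varepsilon)=\rho(K,0). \tag{10}$$

**Lemma 3.2** *In every run, $\|r_{i+1}\|\le2\rho\|r_i\|$.*

**Proof.** Assume $r_{i+1}\ne0$. Put

$$x=\frac{r_i}{\|r_i\|},\quad y=\frac{r_{i+1}}{\|r_{i+1}\|},\quad t=\frac{\|r_{i+1}\|}{2\|r_i\|}\le\frac12,\quad\kappa=\frac1{1+t^2}.$$

By (5), $\langle x,y\rangle=2t$ and $|\langle Bx,y\rangle|\le\varepsilon$. For $\zeta\in\mathbb T$ let $X=x-\kappa\zeta y$. By convexity, $K$ contains

$$\frac{\langle BX,X\rangle+(1-\kappa^2)z_0}{\|X\|^2+1-\kappa^2}=\frac{c_0+c_1\zeta-\kappa\bar\zeta\langle Bx,y\rangle}{2\kappa|\zeta-t|^2},$$

where $c_0$ and $c_1$ do not depend on $\zeta$. Therefore the function

$$h(\zeta)=\frac{\zeta(c_0+c_1\zeta)}{2\kappa(\zeta-t)(1-t\zeta)}$$

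satisfies $\operatorname{dist}(h,K)\le\varepsilon/(2|\zeta-t|^2)$ on $\mathbb T$. Applying (8) with $p=t$ and $q=0$, we get

$$\delta(t)^2\le\frac{\varepsilon^2}4\int\frac{d\sigma}{|\zeta-t|^4}=\frac{\varepsilon^2(1+t^2)}{4(1-t^2)^3}\le\frac{20}{27}\varepsilon^2 .$$

Hence $t\le\rho$. □

### 3.2 A residual bound for each multiplier

For $g\in H_0^2$ we define on $\mathbb T$ the integrable functions

$$\ell(g)=\min_{z\in K}\operatorname{Re}(zg),\qquad\Phi_g=\ell(g)-\frac\varepsilon2\big(|g|^2+1\big).$$

An integrable function and its Poisson extension to $\mathbb D$ are denoted by the same symbol. Since $\ell(g)\le\operatorname{Re}(z_0g)$ and $g(0)=0$, we have

$$\int\ell(g)\,d\sigma\le0 . \tag{11}$$

The next proposition takes the place of the residual polynomial.

**Proposition 3.2** *Let $g\in H^2_0$. Let $\Phi\le\Phi_g$ be a real integrable function on $\mathbb T$ with $\Phi(0)<0$. Let $\Lambda$ be analytic in $\mathbb D$ with $\operatorname{Re}\Lambda=\Phi$, and write $-1/\Lambda=\sum a_n\zeta^n$ near $0$. Then $\operatorname{Re}a_0>0$, and in every run*

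$$|a_{j-i}|\,\|r_j\|\le2\operatorname{Re}a_0\,\|r_i\|\qquad(i<j). \tag{12}$$

**Proof.** We have $\operatorname{Re}a_0=|\Phi(0)|/|\Lambda(0)|^2>0$, so (12) is trivial if $r_j=0$. Fix $k$ with $r_k\neq0$; then $r_0,\dots,r_k$ are all nonzero. For $c\in\mathbf C^{k+1}$ put

$$X(\zeta)=\sum_{i=0}^kc_i\zeta^ir_i,\qquad E(\zeta)=\sum_{i=0}^kc_i\zeta^ie_i .$$

The integral $\int g\,\zeta^{i-j}d\sigma$ vanishes for $i\ge j$, and $\langle w_i,r_j\rangle$ vanishes for $i<j$. Hence $\int g\,\langle BX+E,X\rangle\,d\sigma=0$. By Parseval's identity and (4),

$$\int\|E\|^2d\sigma\le\varepsilon^2\int\|X\|^2d\sigma .$$

Using $W(B)\subset K$ and the Cauchy–Schwarz inequality, we obtain

$$\int\ell(g)\|X\|^2d\sigma\le\operatorname{Re}\int g\langle BX,X\rangle\,d\sigma\le\int|g|\,\|E\|\,\|X\|\,d\sigma\le\frac\varepsilon2\int(|g|^2+1)\|X\|^2d\sigma .$$

Thus $\int\Phi\|X\|^2d\sigma\le0$.

Let $T$ be the matrix of order $k+1$ whose only nonzero entries are $T_{i+1,i}=\|r_{i+1}\|/\|r_i\|$. It is nilpotent, and $(T^{j-i})_{j,i}=\|r_j\|/\|r_i\|$. The Taylor coefficients of $\Lambda$ are $\Lambda_n=2\int\Phi\bar\zeta^{\,n}d\sigma$ for $n\ge1$. With $y_i=c_i\|r_i\|$, the second relation in (5) gives

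$$\int\Phi\|X\|^2d\sigma=\Phi(0)\sum_i|y_i|^2+\operatorname{Re}\sum_{i<j}\Lambda_{j-i}\frac{\|r_j\|}{\|r_i\|}\,y_i\bar y_j=\operatorname{Re}\langle\Lambda(T)y,y\rangle .$$

So the Hermitian part of $-\Lambda(T)$ is positive semidefinite. The same then holds for its inverse $\sum a_nT^n$. The Hermitian part of this inverse has diagonal entries $\operatorname{Re}a_0$ and $(j,i)$ entry $\frac12a_{j-i}\|r_j\|/\|r_i\|$. Its principal minors of order two give (12). □

**Remark 3.1** Let $\varepsilon=0$ and let $K$ have a smooth boundary. For $g=1/(\zeta\psi')$ we may take $\Lambda=\psi/(\zeta\psi')$. The generating function of the Faber polynomials then gives $a_0=1$ and $|a_n|=|F_n(0)|$. In this case (12) is Beckermann's bound (3).

### 3.3 The optimal multiplier

**Lemma 3.3** *Let $\varepsilon>0$. Let $h$ attain (7) for $t=\rho$, let $b(\zeta)$ be the point of $K$ nearest to $h(\zeta)$, and put $g=\overline{(b-h)}/\varepsilon$. Then $g\in H^2_0$, and the following hold.*

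1. *For every $G\in H_0^2$, we have $\Phi_G(t)<0$ when $|t|<\rho$.*
2. *$\Phi_g(\rho)=0$, and $\Phi_g<0$ at every other point of the disc $|t|\le\rho$.*
3. *Let $\Lambda$ be analytic with $\operatorname{Re}\Lambda=\Phi_g$ and $\Lambda(\rho)=0$. Then $\lambda=\rho\Lambda'(\rho)$ is real, and $0<\lambda\le2|\Phi_g(0)|$.*

**Proof.** For $u\in\mathcal M_\rho$ we have $\|u-b\|_\rho\ge\delta(\rho)=\|h-b\|_\rho$. So $b-h$ is orthogonal to $\mathcal M_\rho$ in $L^2(P_\rho\,d\sigma)$. Testing with $(1-\rho\bar\zeta)\zeta^n$ gives

$$\int\frac{g\,\zeta^n}{1-\rho\zeta}\,d\sigma=0\qquad(n\ge0).$$

Hence $g/(1-\rho\zeta)$ belongs to $H^2_0$, and so does $g$. Since $\delta(\rho)=\varepsilon$, we have $\|g\|_\rho=1$. Since $b$ is the projection of $h$ on the convex set $K$, we have $\ell(g)=\operatorname{Re}(bg)$.

*Assertion 1.* For $G\in H_0^2$,

$$\ell(G)\le\operatorname{Re}(bG)=\operatorname{Re}(hG)+\varepsilon\operatorname{Re}(\bar gG),$$

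with equality when $G=g$. The function $hG$ lies in $H^1$ and vanishes at $\rho$. Integration against $P_\rho$ therefore gives

$$\Phi_G(\rho)\le-\frac\varepsilon2\|G-g\|_\rho^2,\qquad\Phi_g(\rho)=0 . \tag{13}$$

Applied to the rotations $G(\xi\zeta)$ with $|\xi|=1$, this shows that $\Phi_G\le0$ on the circle $|t|=\rho$. By (11), $\Phi_G(0)<0$. The strong maximum principle proves the assertion.

*Assertion 2.* Suppose that $\Phi_g(\xi\rho)=0$ with $|\xi|=1$ and $\xi\ne1$. By (13), $g(\xi\zeta)=g(\zeta)$. As $g$ is not constant, $\xi$ is a root of unity of some order $n\ge2$, and $g(\zeta)=G(\zeta^n)$ with $G\in H^2_0$. Then $\Phi_G(\rho^n)=\Phi_g(\rho)=0$, contrary to assertion 1.

*Assertion 3.* Let $0<t<1$ and $u\in\mathcal M_t$. On $\mathbb T$,

$$\ell(g)\le\operatorname{Re}(ug)+|g|\operatorname{dist}(u,K)\le\operatorname{Re}(ug)+\frac\varepsilon2|g|^2+\frac{\operatorname{dist}(u,K)^2}{2\varepsilon}.$$

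Integrating against $P_t$ and minimizing over $u$, we find

$$\Phi_g(t)\le\frac{\delta(t)^2-\varepsilon^2}{2\varepsilon}. \tag{14}$$

We estimate the right side by moving the pole of $h$. For small real $p$, apply (8) with $q=\rho$ to $h_p=\zeta h/(\zeta-p)$. The corresponding value of $t$ is

$$t=\frac{\rho-p}{1-p\rho}=\rho-(1-\rho^2)p+O(p^2).$$

Put $J=hg\in H^1$. Since $h_p-b=-\varepsilon\bar g+ph/(\zeta-p)$, we get

$$\delta(t)^2\le\|h_p-b\|_\rho^2=\varepsilon^2-2\varepsilon p\operatorname{Re}\int J\bar\zeta P_\rho\,d\sigma+O(p^2).$$

Write $J\bar\zeta=J(0)\bar\zeta+(J-J(0))/\zeta$ and use $J(\rho)=0$. The integral then equals $-J(0)(1-\rho^2)/\rho$, and (14) becomes

$$\Phi_g(t)\le-\frac{\operatorname{Re}J(0)}\rho\,(t-\rho)+O\big((t-\rho)^2\big).$$

This holds on both sides of $\rho$, and $\Phi_g(\rho)=0$. So the radial derivative of $\Phi_g$ at $\rho$ is $-\operatorname{Re}J(0)/\rho$. The tangential derivative vanishes by assertion 2. Thus $\lambda=-\operatorname{Re}J(0)$.

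On $\mathbb T$ we have $\operatorname{Re}J=\ell(g)-\varepsilon|g|^2$. Consequently

$$\lambda=-\int\ell(g)\,d\sigma+\varepsilon\int|g|^2d\sigma,\qquad|\Phi_g(0)|=-\int\ell(g)\,d\sigma+\frac\varepsilon2\int|g|^2d\sigma+\frac\varepsilon2 .$$

By (11), $0<\lambda\le2|\Phi_g(0)|$. □

### 3.4 The convergence theorem

Some of the coefficients $a_n$ in (12) may be small. The following lemma deals with this by using many pairs $(i,j)$ at once.

**Lemma 3.4** *Let $\tau$ be a probability measure on $\mathbb T$ with $\tau(\{1\})\ge1/4$, and put $\hat\tau(n)=\int\bar\xi^{\,n}d\tau(\xi)$. Let $\beta_0>0$ and $\beta_1,\dots,\beta_k\ge0$ satisfy*

$$\beta_{j+1}\le2\beta_j,\qquad|\hat\tau(j-i)|\,\beta_j\le\beta_i\quad(i<j).$$

*Then $\beta_k\le2^9\beta_0$.*

**Proof.** Let $0=j_0<\dots<j_n\le k$ be the indices at which $\beta$ exceeds all its earlier values. Then $\beta_k\le\beta_{j_n}$. For $1\le l\le n$ put $q_l=\beta_{j_{l-1}}/\beta_{j_l}$. We have $q_l\in[\frac12,1)$, because $\beta_{j_l}\le2\beta_{j_l-1}\le2\beta_{j_{l-1}}$. Set $q_0=q_{n+1}=0$.

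Let $R$ be the symmetric matrix with $R_{l,s}=\beta_{j_s}/\beta_{j_l}$ for $0\le s\le l\le n$, and put

$$y_l=\frac1{1+q_l}+\frac1{1+q_{l+1}}-1>0\qquad(0\le l\le n).$$

Induction on $l$, upwards for the first sum and downwards for the second, gives

$$\sum_{s<l}R_{l,s}y_s=\frac{q_l}{1+q_l},\qquad\sum_{s>l}R_{l,s}y_s=\frac{q_{l+1}}{1+q_{l+1}} .$$

So every entry of $Ry$ equals $1$. With $Y=\sum y_l$, the hypotheses give

$$\frac{Y^2}4\le\int\Big|\sum_ly_l\,\xi^{j_l}\Big|^2d\tau\le y^TRy=Y .$$

Hence $Y\le4$, that is,

$$\sum_{l=1}^n\frac{1-q_l}{1+q_l}=Y-1\le3 .$$

For $\frac12\le q\le1$, the concavity of $\tanh$ gives $\frac{1-q}{1+q}=\tanh(\frac12\log\frac1q)\ge\frac13\log_2\frac1q$. Therefore $\log_2(\beta_{j_n}/\beta_0)\le9$. □

**Theorem 3.1** *Let $K$ be compact and convex, let $0\le\varepsilon<\operatorname{dist}(0,K)$, and let $\rho=\rho(K,\varepsilon)<1$ be defined by (7) and (9). Then*

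$$\rho^k\le\omega_k(K,\varepsilon)\le512\,\rho^k\qquad\text{for every }k\ge1 .$$

*The relative residual $\rho^k$ is attained by a plain run of dimension $k+1$ with $\|B\|\le\max_K|z|$. This run may be taken real if $K$ is symmetric about the real axis. If $\varepsilon>0$, then moreover $\limsup_{k\to\infty}\omega_k(K,\varepsilon)/\rho^k\le4$.*

**Proof.** The lower bound and its attainment follow from Proposition 3.1. If $\rho=0$, take $B=z_0I$ instead. Since $\omega_k$ is nondecreasing in $\varepsilon$, (10) reduces the upper bound to the case $\varepsilon>0$.

Take $g$, $\Lambda$ and $\lambda$ from Lemma 3.3, and write $-1/\Lambda=\sum a_n\zeta^n$. The function $-1/\Lambda(\rho\zeta)$ is analytic with positive real part in $\mathbb D$. By Herglotz's theorem there is a probability measure $\tau$ on $\mathbb T$ such that

$$-\frac1{\Lambda(\rho\zeta)}=i\operatorname{Im}a_0+\operatorname{Re}a_0\int\frac{\xi+\zeta}{\xi-\zeta}\,d\tau(\xi).$$

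In particular $\rho^na_n=2\operatorname{Re}a_0\,\hat\tau(n)$ for $n\ge1$.

Multiply the representation by $1-\zeta$ and let $\zeta\uparrow1$. The left side tends to $1/\lambda$. By dominated convergence the right side tends to $2\operatorname{Re}a_0\,\tau(\{1\})$. Since $\operatorname{Re}a_0\le1/|\Phi_g(0)|$, assertion 3 of Lemma 3.3 yields

$$\tau(\{1\})=\frac1{2\lambda\operatorname{Re}a_0}\ge\frac{|\Phi_g(0)|}{2\lambda}\ge\frac14 .$$

For a given run put $\beta_j=\rho^{-j}\|r_j\|$. Proposition 3.2 with $\Phi=\Phi_g$ gives $|\hat\tau(j-i)|\beta_j\le\beta_i$, and Lemma 3.2 gives $\beta_{j+1}\le2\beta_j$. Lemma 3.4 now proves the upper bound.

By assertion 2 of Lemma 3.3, the only zero of $\Lambda$ in $|\zeta|\le\rho$ is the simple zero $\rho$. The function

$$-\frac1{\Lambda(\zeta)}-\frac1{\lambda(1-\zeta/\rho)}$$

is therefore analytic in a disc of radius larger than $\rho$. Hence $\rho^ka_k\to1/\lambda$ and $\hat\tau(k)\to\tau(\{1\})\ge\frac14$. The last assertion follows from $|\hat\tau(k)|\,\omega_k\le\rho^k$. □

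**Remark 3.2** The factor $\rho$ can be bracketed without solving (7) exactly. Any $h\in\mathcal M_t$ with $\|\operatorname{dist}(h,K)\|_t\le\varepsilon$ shows that $\rho\ge t$. For $\varepsilon>0$, any $G\in H^2_0$ with $\Phi_G(t)\ge0$ shows that $\rho\le t$, by Lemma 3.3.

**Remark 3.3** The run which attains $\rho^k$ can be produced by linear variable preconditioners, namely $AM_i^{-1}=B+e_ir_i^*/\|r_i\|^2$. For the more restrictive stopping test $\|r_i-M\hat v_{i+1}\|\le\eta\|r_i\|$ we claim only the upper bounds, with $\varepsilon=\eta\|B\|$.

## 4 Comparisons with the known bounds

We use the Kellogg–Warschawski theorem [16, Theorems 3.5 and 3.6] in the following form. If the boundary of a convex body is of class $C^{1,1}$ and $\psi$ is its exterior map, then $\zeta^2\psi'$ extends continuously and without zeros to $\overline{\mathbb D}$. The extension is $C^\infty$ if the boundary is. On $\mathbb T$, the vector $\zeta\psi'$ is normal to the boundary and points into the body.

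### 4.1 Variable errors versus a fixed perturbation

Let $K_\varepsilon=\{z:\operatorname{dist}(z,K)\le\varepsilon\}$. If the errors come from one fixed perturbation of $B$ of norm at most $\varepsilon$, then (3) applies with $\gamma(K_\varepsilon)$. Fixed perturbations are also used in [20] to obtain lower bounds for inexact gradient methods. The next proposition shows that, except for discs, they do not give the worst case for SASMIN.

**Proposition 4.1** *We have $\rho(K,0)=\gamma(K)$. For $0<\varepsilon<\mu$ we have $\rho(K,\varepsilon)\ge\gamma(K_\varepsilon)$, with equality if and only if $K$ is a disc or a point.*

**Proof.** If $K$ is a point and $\varepsilon=0$, both sides are zero, so we exclude this case. Let $\psi$ be the exterior map of $K_\varepsilon$, rotated so that its zero is $\gamma=\gamma(K_\varepsilon)$. Then $\psi\in\mathcal M_\gamma$ and $\operatorname{dist}(\psi,K)=\varepsilon$ on $\mathbb T$. Hence $\rho\ge\gamma$.

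Let $\varepsilon=0$, and let $h\in\mathcal M_t$ have boundary values in $K$, so that $\zeta h$ is bounded. Let $\mathcal G=-\log|\psi^{-1}|$ be the Green function of the exterior of $K$, extended by zero on $K$. The function $\mathcal G(h(\zeta))+\log|\zeta|$ is subharmonic and bounded above in $\mathbb D\setminus\{0\}$, with radial limit zero almost everywhere. It is therefore nonpositive. Taking $\zeta=t$ gives $t\le\gamma$.

Now let $\varepsilon>0$, and suppose that $\rho=\gamma$. Then $h=\psi$ is a minimizer in Lemma 3.3. The corresponding $\bar g$ is the inner unit normal of $K_\varepsilon$, whose boundary is $C^{1,1}$. Hence $(g/\zeta)(\zeta^2\psi')=|\psi'|$ on $\mathbb T$. The left side is in $H^2$ and is real on $\mathbb T$, so it is constant. The zero-free function $\zeta^2\psi'$ thus has constant modulus on $\mathbb T$, and is itself constant. It follows that $K_\varepsilon$ is a disc. Comparing support functions, $K$ is a disc or a point.

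Conversely, let $K=\{|z-c|\le R\}$ with $R\ge0$, and take $G=\zeta\bar c/|c|$. Then $\Phi_G(t)=|c|\operatorname{Re}t-R-\varepsilon$, which vanishes at $t=(R+\varepsilon)/|c|=\gamma$. By Remark 3.2, $\rho\le\gamma$. □

### 4.2 Positive definite symmetric part

The data in (2) place $W(B)$ in the circular segment

$$K_{\mu,L}=\{z:\ \operatorname{Re}z\ge\mu,\ |z|\le L\}.$$

Conversely, the matrices constructed in Proposition 3.1 for this set are real, have norm at most $L$, and have symmetric part at least $\mu$. So $\rho(K_{\mu,L},\varepsilon)$ is the exact factor for the class of matrices considered in [18].

**Theorem 4.1** *Let $K=K_{\mu,L}$ and $0\le\varepsilon<\mu\le L$.*

1. *Every run satisfies*
$$\|r_k\|\le2\Big(1-\frac{\mu-\varepsilon}{2(L+\varepsilon)}\Big)^k\|r_0\|. \tag{15}$$
*This remains true for subspaces that are not nested, provided $\mathcal V_{i+1}$ contains $x_i$, $\hat v_{i+1}$ and, for $i\ge1$, $\hat v_i$.*

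2. *As $\mu/L\to0$, uniformly in $\varepsilon\in[0,\mu)$,*
$$1-\rho(K_{\mu,L},\varepsilon)=\Big(\frac4{3\sqrt3}+o(1)\Big)\frac{\mu-\varepsilon}L . \tag{16}$$

**Proof.** Put $\nu=\mu-\varepsilon$.

*Assertion 1.* Take $g=2\zeta-\zeta^2=1-(1-\zeta)^2$, whose coefficients are those of Popov's optimistic gradient step [17]. On $\mathbb T$,

$$\ell(g)\ge\mu-L|1-\zeta|^2,\qquad|g|^2=1+2|1-\zeta|^2 .$$

Hence $\Phi_g\ge\Phi:=\nu-(L+\varepsilon)|1-\zeta|^2$. We have $\Phi=\operatorname{Re}\Lambda$, where

$$\Lambda=2(L+\varepsilon)(\zeta-q),\qquad q=1-\frac{\nu}{2(L+\varepsilon)} .$$

Then $a_k=a_0q^{-k}$ with $a_0>0$, and (12) gives (15).

Here $g$ has degree two and $\Lambda$ has degree one. So the proof of Proposition 3.2 uses the first relation in (5) only for $j-i\le2$, and the second only for $j-i=1$. These relations, and the monotonicity of $\|r_i\|$, hold under the weaker condition on the subspaces.

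*Assertion 2.* By scaling we may take $L=1$. Let $D=\{\operatorname{Re}z\ge0,\ |z|\le1\}$. Then

$$\mu+(1-\mu)D\subset K\subset\mu+D. \tag{17}$$

Consider a compact convex set $D'\supset D$ in the closed right half-plane, symmetric about the real axis. Normalize its exterior map by $\psi(1)=0$. This map is analytic near $1$ and sends $(0,1)$ increasingly onto the negative axis. With $c(D')=1/\psi'(1)$ we have

$$\gamma(s+D')=1-c(D')s+O(s^2)\qquad(s\downarrow0).$$

Since $\gamma$ increases with the set and is invariant under dilation, $c$ decreases with the set and $c(aD')=c(D')/a$.

To compute $c(D)$, map the exterior of $D$ onto the upper half-plane by $w=\big(i\frac{z-i}{z+i}\big)^{2/3}$, with the argument taken in $(0,3\pi/2)$. This map sends $\infty$ to $e^{i\pi/3}$ and $0$ to $-1$, and $|dw/dz|=4/3$ at $z=0$. The derivative of $(w-e^{i\pi/3})/(w-e^{-i\pi/3})$ at $w=-1$ has modulus $1/\sqrt3$. Hence $c(D)=4/(3\sqrt3)$.

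By (17), $K_\varepsilon\supset\nu+(1-\mu)D$. Proposition 4.1 then gives

$$1-\rho\le1-\gamma\Big(\frac\nu{1-\mu}+D\Big)=(c(D)+o(1))\,\nu .$$

For the reverse inequality, fix $\theta\in(0,1)$. By rounding the corners of $(1+\theta)D$, choose $D'$ as above with a $C^\infty$ boundary and $D\subset D'\subset(1+\theta)D$. With $\psi$ its exterior map, put

$$G(\zeta)=\frac{\psi'(1)}{\zeta\psi'(\zeta)} .$$

This function is analytic in $\mathbb D$ and smooth on $\overline{\mathbb D}$, with $G(0)=0$ and $G(1)=1$. On $\mathbb T$ the vector $\bar G$ is an inner normal of $D'$ at the point $\psi$, so $\min_{z\in D'}\operatorname{Re}(zG)=\operatorname{Re}(\psi G)$. By (17),

$$\ell(G)\ge\mu\operatorname{Re}G+\operatorname{Re}(\psi G).$$

The function $\psi G$ is analytic in $\mathbb D$. At $t=1-s$ we have

$$(\psi G)(t)=-\frac s{c(D')}+O(s^2),\qquad G(t)=1+O(s),\qquad\|G\|_t^2=1+O(s).$$

The last estimate holds because the Poisson extension of a smooth function is Lipschitz. Therefore

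$$\Phi_G(1-s)\ge\nu-\frac s{c(D')}-O(s^2+\mu s),$$

with a constant depending only on $D'$.

For $s=(1-\theta)c(D')\nu$ the right side is $\theta\nu-O(\mu\nu)$. This is positive for small $\mu$, uniformly in $\varepsilon$. Remark 3.2, together with (10) when $\varepsilon=0$, gives

$$1-\rho\ge s\ge\frac{1-\theta}{1+\theta}\,c(D)\,\nu .$$

As $\theta$ is arbitrary, (16) follows. □

**Remark 4.1** Take $L=1$, $\mu=10^{-3}$ and $\varepsilon=\mu/2$, with the tolerance $10^{-10}$ used in [18]. The one-step bound (6) guarantees convergence after about $1.8\times10^8$ steps, and (15) after about $9.5\times10^4$ steps.

**Remark 4.2** Suppose that the restart basis $[x_i,\hat v_{i+1}]$ of [18] is replaced by $[x_i,\hat v_i,\hat v_{i+1}]$. By assertion 1, the bound (15) then holds across all restarts, for any maximum basis size $m\ge3$.

## 5 Conclusion

We have determined the worst residual of SASMIN under the error condition (4), at every step of a cycle and up to an absolute constant. The result holds for any compact convex set containing the field of values, and for every error level at which convergence can be guaranteed. For the matrices of [18], the asymptotic number of steps per digit is of order $L/(\mu-\varepsilon)$ as $\mu/L\to0$, instead of the order $L^2/(\mu-\varepsilon)^2$ given by the one-step argument.

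We do not claim that the constants $512$ and $4$ are optimal. Our proof uses the fact that the preconditioner is applied to the residual, so it does not answer the question raised in [10] for FGMRES.
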